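# Limits of the Local Sinkhorn Loss for Reconstructing High-Dimensional Noise: Soft Thresholding and Gauss Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Shen reconstruct bounded random fields in $\mathbb R^d$ by minimizing a Sinkhorn divergence between local batches of $m$ samples. They argue that tuning the regularization parameter $\varepsilon$ eases the curse of dimensionality. We determine how far this goes by describing the global minimizers of the expected loss, that is, the outcome of training with unlimited data. For fixed $\varepsilon>0$ and noise spread over many directions, the minimizers soft-threshold the covariance spectrum at an explicit level. For input-independent, rotation-invariant noise and $d\to\infty$, we obtain sharper results. If $m$ is proportional to $d$, the best choice of $\varepsilon$ retains asymptotically the fraction $m/(m+ed)$ of the variance. If $\varepsilon>0$ is fixed, $d^k\ll m\ll d^{k+1}$, and the law of the noise energy has infinite support, training replaces that law by its Gauss or Gauss–Radau quadrature with $\lfloor k/2\rfloor+1$ nodes. For such noise, no polynomial batch size and no bounded choice of $\varepsilon$ recovers even the one-dimensional law of the noise amplitude.

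**Highlights**

- Finite batches bring back the soft thresholding that debiasing removes at the population level.
- For rotation-invariant noise and batches proportional to the dimension, the best regularization and its variance error are found in closed form.
- Polynomial batches recover only finitely many moments of the energy of such noise, when the regularization is fixed.

## 1 Introduction

Uncertainty quantification asks for the whole conditional law of a random response, including its variance and the frequency of large fluctuations. The Wasserstein distance is a natural loss for this task, but its empirical version converges slowly in high dimension. The debiased Sinkhorn divergence [4, 7] is a popular substitute. At fixed regularization it can be estimated at the parametric rate [6], with dimension-free constants for bounded data [13].

Xia and Shen [17] apply this divergence to scattered observations of a random field, building on their local Wasserstein loss [16]. Their algorithm draws $m$ observations from a neighborhood of an input and compares them with $m$ model outputs. They bound the error in the value of the loss at a fixed model, and conclude that a suitable $\varepsilon$ may partially alleviate the curse of dimensionality. For homogeneous noise they recommend $\varepsilon=O(1)$. In their Darcy flow experiment, which uses $m=32$, the variance error is smallest at an intermediate $\varepsilon$. However, bounds on the value of the loss do not identify the model that minimizes it. This paper describes that model, and thereby the limits of tuning.

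The closest result is due to Reshetova, Bai, Wu and Özgür [12]. For Gaussian data and linear generators, they show that the population entropic cost soft-thresholds the covariance at level $\varepsilon/2$, and that debiasing removes the threshold. Mini-batch transport losses are known to be biased [1, 3], and a batch of size one can produce a point mass [10]. To our knowledge, the minimizers of the mini-batch Sinkhorn loss in high dimension have not been described before. The steps at $m=d^k$ found below resemble those of kernel regression [8], and the role of the diagonal is familiar from kernel random matrices [2].

Our contributions are the following.

- For bounded centered noise and fixed $\varepsilon>0$, we prove a dimension-free approximation of the learned covariance by a soft-thresholded one. It is accurate when the noise is spread over many directions (Theorem 2.3).
- For rotation-invariant noise and $m/d\to\gamma$, we find the learned variance uniformly over all $\varepsilon\ge0$. The largest retained fraction is $\gamma/(\gamma+e)$ (Theorem 2.4).
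- For rotation-invariant noise whose energy law has infinite support, we identify the learned energy law at fixed $\varepsilon>0$ when $d^k\ll m\ll d^{k+1}$ (Theorem 2.5). We also prove a reconstruction lower bound for all polynomial batch sizes, all neighborhood radii and all bounded $\varepsilon$ (Theorem 2.6).

Section 2 states the results, Section 3 works out three examples, and Section 4 concludes. The proofs are in the appendices. Table 1 lists the main notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $n,\ d$ | Input and output dimensions |
| $N,\ m$ | Training sample size and local batch size ($m\ge2$) |
| $\delta,\ \varepsilon,\ \theta$ | Neighborhood radius, regularization parameter, and $\theta=2/\varepsilon$ |
| $\mathcal P$ | Probability measures on the closed unit ball of $\mathbb R^d$ |
| $\delta_z$ | Point mass at $z$ |
| $\alpha^{\rm e}$ | Empirical measure of $m$ independent draws from $\alpha$ |
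| $Y,Y'$ and $Z$ | Independent draws from the true law $\mu$, and a draw from the model law $\beta$ |

## 2 Minimizers of the local Sinkhorn loss

For $\alpha,\beta\in\mathcal P$ and $\varepsilon>0$, let
$$W_\varepsilon^2(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\Big\{\int\|y-z\|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta)\Big\},$$
$$S_\varepsilon(\alpha,\beta)=W_\varepsilon^2(\alpha,\beta)-\tfrac12W_\varepsilon^2(\alpha,\alpha)-\tfrac12W_\varepsilon^2(\beta,\beta).$$
We write $S_0=W_2^2$ for the squared Wasserstein distance. We work under the model assumption of [17], with uniform inputs and with outputs scaled to the unit ball.

**Assumption 2.1.** The input law $\nu$ is uniform on $[0,1]^n$. The true field $f(x,\omega)$ and the model $\hat f(x,\hat\omega)$ belong to the class $\mathcal F_L$ of random fields that take values in the unit ball, are $L$-Lipschitz in $x$, and have a latent variable independent of $x$.

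Let $\mu_x$ and $\hat\mu_x$ be their conditional laws. The reconstruction error used in [17] is
$$\overline{\mathcal W}_2=\int W_2^2(\mu_x,\hat\mu_x)\,\nu(dx).$$
Let $\nu_{x,\delta}$ be $\nu$ conditioned on the ball $B(x,\delta)$, and put $\hat\mu_{x,\delta}=\int\hat\mu_{x'}\,\nu_{x,\delta}(dx')$. Draw $x\sim\nu$, then independent inputs $x_1,\dots,x_m\sim\nu_{x,\delta}$ and independent latent variables. The expected local Sinkhorn loss is
$$\mathcal R(\hat f)=\mathbb E\,S_\varepsilon\Big(\frac1m\sum_j\delta_{f(x_j,\omega_j)},\ \frac1m\sum_j\delta_{\hat f(x_j,\hat\omega_j)}\Big).$$

Given $N$ independent observations, let $\mathcal R_N$ be the batch loss averaged over the observed centers, the $m$-subsets of their neighborhoods, and the model's latent variables. This is the objective of [17, Algorithm 1] when the number of stored neighbors is not capped. Finally, for independent batches put
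$$\mathcal L(\mu,\beta)=\mathbb E\,S_\varepsilon(\mu^{\rm e},\beta^{\rm e}).$$
We call $\beta$ **optimal for $\mu$** if it minimizes $\mathcal L(\mu,\cdot)$ over $\mathcal P$. Minimizers of $\mathcal L(\mu,\cdot)$ and of $\mathcal R$ exist by compactness.

**Proposition 2.2 (Reduction to one neighborhood).** Let Assumption 2.1 hold, and fix $d$, $m$ and $\varepsilon\ge0$.

(a) For fixed $\delta$ and $L$, $\sup_{\mathcal F_L}|\mathcal R_N-\mathcal R|\to0$ in probability as $N\to\infty$.

(b) Let $f(x,\omega)=\omega$ have law $\mu$. For all $\delta,L>0$, a model minimizes $\mathcal R$ over $\mathcal F_L$ if and only if $\hat\mu_{x,\delta}$ is optimal for $\mu$ for almost every $x$.

(c) Fix any $f$, let $L\to\infty$ and $L\delta\to0$, and let $\hat f$ minimize $\mathcal R$ over $\mathcal F_L$. Then the $W_2$ distance from $\hat\mu_x$ to the set of laws optimal for $\mu_x$ tends to zero in $\nu$-measure.

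The proof is in Appendix A. We now describe the optimal laws. Until Appendix F, $C$ denotes a constant that depends only on $\varepsilon$ and is bounded when $\varepsilon$ ranges over a compact subset of $(0,\infty)$.

**Theorem 2.3 (Soft thresholding).** Let $\varepsilon>0$, and let $\mu\in\mathcal P$ be centered with covariance $\Sigma$. Write $\Sigma_\tau=(\Sigma-\tau I)_+$, and let $\tau>0$ be the unique solution of
$$\tau=\frac{\varepsilon}{2m}\exp\Big(\frac{2\operatorname{tr}\Sigma_\tau}{\varepsilon}\Big).\tag{2.1}$$
If $\beta$ is optimal for $\mu$ and has covariance $\hat\Sigma$, then $\|\hat\Sigma-\Sigma\|_F\le Cm^{-1/2}$, and
$$\|\mathbb EZ\|^2+\|\hat\Sigma-\Sigma_\tau\|_F^2+\frac1m\,\mathbb E\big(\|Z\|^2-\operatorname{tr}\Sigma_\tau\big)^2\le C\big(m^{-3/2}+\mathbb E|\langle Y,Y'\rangle|^3\big).\tag{2.2}$$

The proof rests on an expansion of the loss (Appendix B) and is given in Appendix C. The bound (2.2) is informative when $\mathbb E|\langle Y,Y'\rangle|^3=o(1/m)$. In that case the model's outputs also concentrate near a single sphere.

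Since $e^t\ge et$, Eq. (2.1) gives $m\tau\ge e\operatorname{tr}\Sigma_\tau$. Hence, when $\Sigma\ne0$, no choice of $\varepsilon$ lowers the threshold below the root $\tau_*$ of
$$m\tau_*=e\operatorname{tr}\Sigma_{\tau_*}.\tag{2.3}$$
This value is attained at $\varepsilon=2\operatorname{tr}\Sigma_{\tau_*}$.

The remaining results concern homogeneous noise:
$$f(x,\omega)=Y=\sqrt R\,\xi,\qquad R\sim\rho,\qquad \xi\text{ uniform on the unit sphere and independent of }R.\tag{2.4}$$
The energy law $\rho$ is a probability measure on $[0,1]$ that does not depend on $d$ and has mean $\bar r>0$. Thus $\Sigma=\bar rI/d$.

For $\gamma>0$, define $V_\gamma(\varepsilon)$ on $(0,2\gamma\bar r]$ by the parametrization
$$\varepsilon=\frac{2\gamma\bar r}{\gamma t+e^t},\qquad V_\gamma(\varepsilon)=\bar r\,\frac{\gamma t}{\gamma t+e^t},\qquad t\ge0.\tag{2.5}$$
Put $V_\gamma(\varepsilon)=0$ for all other $\varepsilon\geq 0$.

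**Theorem 2.4 (The best regularization).** Let $\mu$ be given by (2.4). For all $d$, $m$ and $\varepsilon\ge0$, every optimal law satisfies $\mathbb E\|Z\|^2\le 3m/d$. If $d\to\infty$ and $m/d\to\gamma\in(0,\infty)$, then
$$\mathbb E\,\big|\|Z\|^2-V_\gamma(\varepsilon)\big|\to0\qquad\text{and}\qquad\operatorname{tr}\hat\Sigma-V_\gamma(\varepsilon)\to0,$$
uniformly over $\varepsilon\in[0,\infty)$ and over optimal laws. Moreover,
$$\max_{\varepsilon\ge0}\frac{V_\gamma(\varepsilon)}{\bar r}=\frac{\gamma}{\gamma+e},\qquad\text{attained only at }\varepsilon=\frac{2\gamma\bar r}{\gamma+e}.$$

The proof is in Appendix D. It also shows that $\mathbb E\|Z\|^2\le8(\log m)/d$ when $\varepsilon=0$. Regularization therefore reduces the batch size needed for the variance from exponential to linear in $d$, and it cannot do better.

The variance is only the first moment of the energy. Suppose that $\rho$ has infinite support, and define $Q_k$ as follows.

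- For $k=2p-1$, $Q_k$ is the $p$-node Gauss quadrature of $\rho$.
- For $k=2p$, $Q_k$ is the Gauss–Radau quadrature with one node at $0$ and $p$ free nodes.

Classically [5, Section 1.4], $Q_k$ is a probability measure with the same moments as $\rho$ up to order $k$. Its free nodes lie strictly between $0$ and $\max\operatorname{supp}\rho$.

**Theorem 2.5 (Gauss quadrature).** Let $\mu$ be given by (2.4), where $\rho$ has infinite support. Fix $\varepsilon>0$ and an integer $k\ge0$. Suppose that $d\to\infty$, $m/d^k\to\infty$ and $m/d^{k+1}\to0$. Then, for every sequence of optimal laws, the law of $\|Z\|^2$ converges weakly to $Q_k$.

The limit does not depend on $\varepsilon$. The next result shows that letting $\varepsilon$ shrink with $d$ does not restore consistency.

**Theorem 2.6 (No polynomial batch size suffices).** Let $\mu$ be given by (2.4), where $\rho$ has infinite support. Fix an integer $k\ge1$ and $\bar\varepsilon<\infty$. There are $c>0$ and $d_0$, depending only on $\rho$, $k$ and $\bar\varepsilon$, such that the following holds. If $d\ge d_0$, $m\le d^k$ and $0\le\varepsilon\le\bar\varepsilon$, then every optimal law satisfies
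$$W_2^2\big(\mathrm{law}(\|Y\|),\mathrm{law}(\|Z\|)\big)\ge c.$$
Consequently, for all $\delta,L>0$, every minimizer of $\mathcal R$ over $\mathcal F_L$ has $\overline{\mathcal W}_2\ge2^{-n}c$.

The proofs are in Appendices E and F. The range $[0,\bar\varepsilon]$ covers both the condition $\varepsilon<2/\sqrt d$ in the theorems of [17] and the choice $\varepsilon=O(1)$ recommended there. The true field belongs to the model class, so the failure is caused by the loss alone.

One mechanism underlies these results. The self-transport term compares a batch with itself, so each sample can be matched to its own copy. This adds the penalty $m^{-1}\mathbb Ee^{\theta\|Z\|^2}$ to a kernel distance between the two laws. That distance gives the $l$-th moment of the energy a weight of order $d^{-l}$. Moments with $d^l\ll m$ are therefore matched, and the penalty determines the others.

## 3 Examples

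**Example 1 (Homogeneous noise).** Take (2.4) with $m/d\to\gamma$ and fixed $\varepsilon>0$. By (2.2), the relative $\ell^2$ error of the coordinate variances tends to $1-V_\gamma(\varepsilon)/\bar r$. This is the population version of the variance error reported in [17].

By (2.5), the error first decreases and then increases with $\varepsilon$, as it does in [17, Fig. 3(d)]. The comparison is only qualitative, because the noise in that experiment is strongly correlated. With $m=d$, the best $\varepsilon$ retains about 27% of the variance. Retaining 90% requires $m\approx24.5\,d$.

**Example 2 (Heterogeneous noise).** Let the coordinates of $Y$ be independent random signs, scaled so that half have variance $3/(2d)$ and half have variance $1/(2d)$. Then $\mathbb E|\langle Y,Y'\rangle|^3=O(d^{-3/2})$.

If $m/d\to\gamma\in(0,e)$, Eq. (2.3) gives $\tau_*>1/(2d)$ for large $d$. For every fixed $\varepsilon>0$, the weaker half of the coordinates therefore receives total variance $O(d^{-1/4})$. Its true total variance is $1/4$.

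**Example 3 (Random amplitude).** Let $R$ be uniform on $[0,1]$ in (2.4), and fix $\varepsilon>0$. Theorem 2.5 gives the following limits.

| Batch size | Limit law of the model's energy |
|---|---|
| $1\ll m\ll d$ | $\delta_0$ |
| $d\ll m\ll d^2$ | $\delta_{1/2}$ |
| $d^2\ll m\ll d^3$ | $\frac14\delta_0+\frac34\delta_{2/3}$ |
| $d^3\ll m\ll d^4$ | $\frac12\delta_{1/2-\sqrt3/6}+\frac12\delta_{1/2+\sqrt3/6}$ |

In all four regimes, the model gives vanishing probability to energies above $0.8$. The true probability is $0.2$.

## 4 Summary and conclusion

For high-dimensional rotation-invariant noise, entropic regularization lets the local loss recover any fixed proportion of the variance below one, with batches of linear size. The optimal constant is explicit. When the energy law has infinite support, no polynomial batch size recovers the amplitude distribution with bounded regularization. These errors persist with unlimited data and for every neighborhood radius.

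Our results concern global minimizers, with $N\to\infty$ taken before $d\to\infty$. They do not describe the training dynamics, and Theorem 2.6 does not cover $\varepsilon\to\infty$. Since the penalty comes from comparing a batch with itself, a natural next step is to use independent batches in the local loss, as in [15].

## Appendix A. Proof of Proposition 2.2

Transport between two batches is an optimization over nonnegative $m\times m$ matrices with row and column sums $1/m$, even when atoms coincide. Moving all atoms by at most $h$ within the unit ball changes each cost entry by at most $8h$. Hence it changes $S_\varepsilon$ by at most $16h$.

(a) Let $H_{\hat f}$ be the batch loss averaged over the model's latent variables. Condition on a center $x_i$ and on the indices of its $N_i$ other neighbors. These neighbors are independent draws from the neighborhood law. By the variance bound for U-statistics, the average of $H_{\hat f}$ over $m$-subsets is within $O(\sqrt{m/N_i})$ of its population value in $L^1$. Subsets containing the center have proportion $m/(N_i+1)$ and do not affect this bound.

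We have $\min_iN_i\to\infty$ in probability, so the law of large numbers over the centers gives convergence for each $\hat f$. The functions $H_{\hat f}$ are uniformly bounded and uniformly Lipschitz. The Arzelà–Ascoli theorem makes the convergence uniform.

(b) Given $x$, the two batches are independent samples from $\mu$ and $\hat\mu_{x,\delta}$. Thus $\mathcal R(\hat f)=\int\mathcal L(\mu,\hat\mu_{x,\delta})\,\nu(dx)$. A model that is constant in $x$ attains $\min\mathcal L(\mu,\cdot)$, which proves the claim.

(c) Replacing every $x_j$ by $x$ gives
$$\Big|\mathcal R(\hat f)-\int\mathcal L(\mu_x,\hat\mu_x)\,d\nu\Big|\le16L\delta.$$
Partition the domain into small cubes $Q$. Let $\hat\omega_Q$ have a law that is optimal at the center of $Q$. Let $\chi_Q$ be a Lipschitz cutoff with values in $[0,1]$, supported in $Q$ and equal to one on most of $Q$. The model $\sum_Q\chi_Q(x)\hat\omega_Q$ belongs to $\mathcal F_L$ for large $L$. Comparison with these models shows that minimizers satisfy
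$$\int\big[\mathcal L(\mu_x,\hat\mu_x)-\min\mathcal L(\mu_x,\cdot)\big]\,d\nu\to0.$$
The claim follows by passing to almost everywhere convergent subsequences and using the compactness of $\mathcal P$. ∎

## Appendix B. A dimension-free expansion of the loss

Define
$$\Psi(\alpha,\beta)=\max_{\pi\in\Pi(\alpha,\beta)}\Big\{\theta\int\langle y,z\rangle\,d\pi-\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta)\Big\}.$$
Expanding the cost gives $\theta S_\varepsilon(\alpha,\beta)=\Psi(\alpha,\alpha)+\Psi(\beta,\beta)-2\Psi(\alpha,\beta)$.

**Lemma B.1.** Let $v,\hat v$ be positive continuous functions on the unit ball. Put
$$p(y,z)=\frac{e^{\theta\langle y,z\rangle}}{v(y)\hat v(z)},\quad \phi(y)=\int p\,d\beta-1,\quad\chi(z)=\int p\,d\alpha-1,\quad s=\iint p\,d\alpha\,d\beta-1,$$
and $U=\int\log v\,d\alpha+\int\log\hat v\,d\beta+s$. Then $\Psi(\alpha,\beta)\le U$. If $p-\phi-\chi+s\ge0$ and $p\ge p_0>0$ hold $\alpha\otimes\beta$-almost everywhere, then
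$$\Psi(\alpha,\beta)\ge U-p_0^{-1}\Big(\int\phi^2\,d\alpha+\int\chi^2\,d\beta\Big).$$

*Proof.* A coupling with density $q$ has objective value $U-s-\iint q\log(q/p)$, and $\iint(q-p)=-s$. We have
$$q-p\le q\log(q/p)\le q-p+(q-p)^2/p.$$
The first inequality gives the upper bound. For the lower bound, $q=p-\phi-\chi+s$ is a coupling density, and $\iint(q-p)^2=\int\phi^2+\int\chi^2-s^2$. ∎

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa_z(y)=e^{\theta\langle y,z\rangle}$ on the unit ball. Note that $\kappa_0$ is the constant function $\mathbf 1$. Norms of functions are taken in $\mathcal H$. For a signed measure $\zeta$, put $K\zeta=\int\kappa_z\,d\zeta(z)$. Then
$$\|K\zeta\|^2=\sum_{j\ge0}\frac{\theta^j}{j!}\Big\|\int z^{\otimes j}\,d\zeta\Big\|^2.\tag{B.1}$$

The existence of the symmetric Sinkhorn potential [4] says that each $\alpha\in\mathcal P$ has a positive continuous function $b_\alpha$ with $b_\alpha=K(\alpha/b_\alpha)$. It satisfies
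$$\|b_\alpha\|=1,\qquad\Psi(\alpha,\alpha)=2\int\log b_\alpha\,d\alpha,\qquad e^{-3\theta/2}\le b_\alpha\le e^{3\theta/2}.$$
The first identity is the reproducing property, and the second is Lemma B.1 with $\phi=\chi=0$. For the bounds, let $A=\int b_\alpha^{-1}d\alpha$. Then $e^{-\theta}A\le b_\alpha\le e^\theta A$, and integrating the reciprocal gives $e^{-\theta}\le A^2\le e^\theta$.

For $\lambda\in\mathcal P$, define
$$\|\zeta\|_\lambda=\|K(\zeta/b_\lambda)\|,\qquad\eta_\lambda=\|b_\lambda-\mathbf 1\|.$$
The embedding $\alpha\mapsto b_\alpha$, these norms, and part (ii) below come from [4, 11]. What we need in addition is the dimension-free remainder in (iii).

**Lemma B.2.** For $\alpha,\beta,\lambda\in\mathcal P$, the following hold.

(i) $\|b_\alpha-b_\beta\|\le\|\alpha-\beta\|_\beta\le C\|b_\alpha-b_\beta\|$.

(ii) $\theta S_\varepsilon(\alpha,\beta)\ge\|b_\alpha-b_\beta\|^2$.

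(iii) With $D=\|\alpha-\lambda\|_\lambda+\|\beta-\lambda\|_\lambda$,
$$\big|\theta S_\varepsilon(\alpha,\beta)-\|\alpha-\beta\|_\lambda^2\big|\le C(\eta_\lambda+D)D^2.$$

*Proof.* Put $\Delta=b_\alpha-b_\beta$ and $\eta=\eta_\alpha+\eta_\beta$. The fixed-point equations give
$$K\big((\alpha-\beta)/b_\beta\big)=(I+T)\Delta,\qquad T=\int\frac{\kappa_z\otimes\kappa_z}{b_\alpha(z)b_\beta(z)}\,d\alpha(z).\tag{B.2}$$
Since $0\preceq T\preceq CI$, this proves (i). It also shows that $b_\alpha$ is unique.

Let $T_\alpha=\int\kappa_z\otimes\kappa_z\,d\alpha$. By (B.1) and (i) applied to $\alpha$ and $\delta_0$, the first two moment tensors of $\alpha$ have norm at most $C\eta_\alpha$. Using $e^{2\theta t}-1\le2\theta t+Ct^2$ for $|t|\le1$, we obtain
$$\|T_\alpha-\mathbf 1\otimes\mathbf 1\|_{\rm HS}^2=\iint\big(e^{2\theta\langle y,z\rangle}-1\big)\,d\alpha\,d\alpha\le C\eta_\alpha^2.$$
Also $\|T-T_\alpha\|\le C\eta$, because $\sup|b_\lambda-1|\le C\eta_\lambda$ for every $\lambda$. Finally, $\Delta$ is orthogonal to $b_\alpha+b_\beta$, so $|\langle\Delta,\mathbf 1\rangle|\le\eta\|\Delta\|/2$. Together these give
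$$\|T\Delta\|+\|T_\alpha\Delta\|+\|T_\beta\Delta\|\le C\eta\|\Delta\|.\tag{B.3}$$

Apply Lemma B.1 with $v=b_\alpha$ and $\hat v=b_\beta$. Then
$$s=\langle b_\alpha,b_\beta\rangle-1=-\tfrac12\|\Delta\|^2,\qquad\phi=-\Delta/b_\alpha,\qquad\chi=\Delta/b_\beta.$$
The upper bound in that lemma gives (ii). By (B.3),
$$\int\phi^2\,d\alpha+\int\chi^2\,d\beta\le C\langle\Delta,(T_\alpha+T_\beta)\Delta\rangle\le C\eta\|\Delta\|^2.$$
The positivity condition of Lemma B.1 holds when $\|\Delta\|\le1/C$. Otherwise $\eta\ge\|\Delta\|>1/C$, and we use $S_\varepsilon\le4$. In both cases,
$$0\le\theta S_\varepsilon(\alpha,\beta)-\|\Delta\|^2\le C\eta\|\Delta\|^2.\tag{B.4}$$

By (i), $\eta_\alpha,\eta_\beta\le\eta_\lambda+D$. Apply (B.2) and (B.3) to the pairs $(\alpha,\lambda)$ and $(\beta,\lambda)$, and subtract. This yields
$$\big\|\Delta-K\big((\alpha-\beta)/b_\lambda\big)\big\|\le C(\eta_\lambda+D)D.$$
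Both vectors have norm at most $D$, so (B.4) gives (iii). ∎

**Lemma B.3.** Let $\mu,\beta,\lambda\in\mathcal P$ and $D=\|\mu-\lambda\|_\lambda+\|\beta-\lambda\|_\lambda+m^{-1/2}$. Then
$$\Big|\theta\mathcal L(\mu,\beta)-\|\mu-\beta\|_\lambda^2-\frac1m\int\big(e^{\theta\|z\|^2}-1\big)\,d(\mu+\beta)\Big|\le C(\eta_\lambda+D)D^2.\tag{B.5}$$
If $\beta$ is optimal for $\mu$, then
$$\|b_\beta-b_\mu\|\le\|\beta-\mu\|_\mu\le Cm^{-1/2}.\tag{B.6}$$

*Proof.* An average of $m$ independent, centered, bounded Hilbert space vectors has fourth moment $O(m^{-2})$. Thus $\mathbb E\|\alpha^{\rm e}-\alpha\|_\lambda^4\le Cm^{-2}$. By Lemma B.2(iii), $\theta\mathcal L(\mu,\beta)$ is within $C(\eta_\lambda+D)D^2$ of
$$\mathbb E\|\mu^{\rm e}-\beta^{\rm e}\|_\lambda^2=\|\mu-\beta\|_\lambda^2+\frac1m\Big(\int\frac{e^{\theta\|z\|^2}}{b_\lambda(z)^2}\,d(\mu+\beta)-\|\mu\|_\lambda^2-\|\beta\|_\lambda^2\Big).$$
Here $|b_\lambda^{-2}-1|\le C\eta_\lambda$. Since $\|\lambda\|_\lambda=1$, the last two squared norms are within $CD$ of one. This proves (B.5).

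Taking $\beta=\lambda=\mu$ gives $\mathcal L(\mu,\mu)\le C/m$. For optimal $\beta$, Lemma B.2(i) and (ii) now give
$$\|b_\beta-b_\mu\|\le\mathbb E\|b_{\beta^{\rm e}}-b_{\mu^{\rm e}}\|+Cm^{-1/2}\le\sqrt{\theta\mathcal L(\mu,\beta)}+Cm^{-1/2}\le Cm^{-1/2}.$$
Another use of Lemma B.2(i) proves (B.6). ∎

## Appendix C. Proof of Theorem 2.3

Eq. (2.1) has a unique root because its right side is positive, continuous and nonincreasing in $\tau$.

**The first bound.** Let $g(y)=\langle y,Gy\rangle$ with $\|G\|_F\le1$. Expanding in the tensor features of (B.1) gives
$$\|g\kappa_z\|^2\le\sum_{j\ge0}\frac{(j+2)!}{\theta^{j+2}}\Big(\frac{\theta^j}{j!}\Big)^2\le C.$$
Hence $\|gb_\mu\|\le C$. By (B.6),
$$\Big|\int g\,d(\beta-\mu)\Big|=\big|\big\langle gb_\mu,\ K\big((\beta-\mu)/b_\mu\big)\big\rangle\big|\le Cm^{-1/2}.$$
The same argument applies to linear $g$ with a unit coefficient vector. Therefore $\|\hat\Sigma-\Sigma\|_F\le Cm^{-1/2}$.

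**A competitor.** Put $v=\operatorname{tr}\Sigma_\tau$ and $h=m^{-1/2}+(\mathbb E|\langle Y,Y'\rangle|^3)^{1/3}$. Jensen's inequality gives $\|\Sigma\|_F\le h$. Let $(s_i,e_i)$ be orthonormal eigenpairs of $\Sigma_\tau$. Let $\beta_*$ be the law of $Z_*=\sum_i\sqrt{s_i}\,\sigma_ie_i$, where the $\sigma_i$ are independent uniform signs.

This law is centered, has covariance $\Sigma_\tau$, and satisfies $\|Z_*\|^2=v\le1$. For an independent copy $Z_*'$, Khintchine's inequality gives $\mathbb E|\langle Z_*,Z_*'\rangle|^3\le C\|\Sigma_\tau\|_F^3\le Ch^3$.

We use (B.5) with $\lambda=\delta_0$, for which $b_\lambda=\mathbf 1$. Since $\mu$ and $\beta_*$ are centered, both are within $Ch$ of $\delta_0$ in $\|\cdot\|_{\delta_0}$. By (B.6) and Lemma B.2(i), so is $\beta$. Define
$$F(\alpha)=\|K(\alpha-\mu)\|^2+\frac1m\int e^{\theta\|z\|^2}d\alpha,\qquad F_0=\frac{\theta^2}2\|\Sigma_\tau-\Sigma\|_F^2+\frac{e^{\theta v}}m.$$
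For $j\ge3$, the $j$-th moment tensors of $\mu$ and $\beta_*$ have squared norm at most $Ch^3$. Optimality and (B.1) therefore give
$$F(\beta)\le F(\beta_*)+Ch^3\le F_0+Ch^3.\tag{C.1}$$

**The lower bound.** Let $B=\mathbb EZZ^\top$. Keep only $j=1,2$ in (B.1), and use
$$e^{\theta r}\ge e^{\theta v}+\theta e^{\theta v}(r-v)+\frac{\theta^2}2(r-v)^2\qquad(r\ge0).$$
By (2.1), $\theta e^{\theta v}/m=\theta^2\tau$. Hence
$$\begin{aligned}F(\beta)-F_0\ge{}&\theta\|\mathbb EZ\|^2+\frac{\theta^2}2\|B-\Sigma_\tau\|_F^2+\frac{\theta^2}{2m}\mathbb E(\|Z\|^2-v)^2\\&+\theta^2\langle\Sigma_\tau-\Sigma+\tau I,\ B-\Sigma_\tau\rangle.\end{aligned}$$
The matrix $\Sigma_\tau-\Sigma+\tau I=(\tau I-\Sigma)_+$ is positive semidefinite and orthogonal to $\Sigma_\tau$. The last term is thus nonnegative. Together with (C.1) and $\|B-\hat\Sigma\|_F=\|\mathbb EZ\|^2$, this proves (2.2). ∎

## Appendix D. Proof of Theorem 2.4

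The moments of the uniform law on the sphere give, for every $\theta>0$,
$$\mathbb Ee^{\theta\langle\xi,z\rangle}=\sum_{l\ge0}c_l\|z\|^{2l},\qquad c_l=\frac{(\theta^2/2)^l}{l!\,d(d+2)\cdots(d+2l-2)}\le\frac{u^l}{l!},\qquad u:=\frac{\theta^2}{2d}.\tag{D.1}$$
In particular, $\mathbb Ee^{\langle Y,z\rangle}\le e^{\|z\|^2/(2d)}$.

**Lemma D.1.** Let $\beta$ be optimal for the law (2.4), and put $V=\mathbb E\|Z\|^2$. For all $\varepsilon\ge0$,
$$V\le3m/d,\qquad V\le(\varepsilon+8/d)\log m.\tag{D.2}$$
If $\varepsilon>2m/d$, then $V=0$. For all $\varepsilon>0$,
$$\log\Big(1+\frac{e^{\theta V}-1}m\Big)\le\frac{\theta^2V}d.\tag{D.3}$$

*Proof.* For two batches $(y_i)$ and $(z_j)$, let
$$\Phi=\max_P\Big\{2\sum_{i,j} P_{ij}\langle y_i,z_j\rangle-\varepsilon J(P)\Big\},\qquad J(P)=\sum_{i,j} P_{ij}\log(m^2P_{ij}),$$
where $P\ge0$ has row and column sums $1/m$. Comparing $\beta$ with $\delta_0$ gives $\frac12\mathbb E\Phi(\beta^{\rm e},\beta^{\rm e})\le\mathbb E\Phi(\mu^{\rm e},\beta^{\rm e})$.

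On the left, spread mass $t$ evenly on the diagonal and mass $1-t$ evenly off it. This gives the lower bound $tV-\frac\varepsilon2\mathrm{kl}(t)$, where
$$\mathrm{kl}(t)=t\log(mt)+(1-t)\log\frac{m(1-t)}{m-1}.$$

On the right, we use the information bound of [14]. Let $P$ be a measurable optimizer, and put $\bar J=\mathbb EJ(P)\in[0,\log m]$. For $\ell>0$, set $G_{ij}=\ell\langle Y_i,Z_j\rangle-\ell^2\|Z_j\|^2/(2d)$. The Gibbs variational inequality gives
$$\sum_{i,j} P_{ij}G_{ij}\le J(P)+\log\Big(m^{-2}\sum_{i,j} e^{G_{ij}}\Big).$$
The last term has nonpositive mean. Optimizing in $\ell$ gives $\mathbb E\sum P_{ij}\langle Y_i,Z_j\rangle\le\sqrt{2V\bar J/d}$. Hence
$$tV-\frac\varepsilon2\mathrm{kl}(t)\le2\sqrt{2V\bar J/d}-\varepsilon\bar J\qquad(0\le t\le1).\tag{D.4}$$

If $2\bar J\le\log m$, choose $t\ge1/m$ with $\mathrm{kl}(t)=2\bar J$. Since $\mathrm{kl}(t)\le t\log(mt)\le mt^2/e$, we get $V\le4m/(ed)$. Otherwise $t=1$ gives $V\le8(\log m)/d\le3m/d$.

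In either case, $t=1$ gives $V\le\frac\varepsilon2\log m+\frac V2+\frac4d\log m$. This completes (D.2).

For $\varepsilon>0$, the right side of (D.4) is at most $\theta V/d$. Taking $t=1/m$ shows that $V=0$ when $\varepsilon>2m/d$. Maximizing the left side over $t$ gives (D.3). ∎

*Proof of Theorem 2.4.* The first claim is part of (D.2). By (2.5), $V_\gamma$ is continuous on $[0,\infty]$ and vanishes at both ends. Its unique maximum is at $t=1$, which gives the stated values.

For uniform convergence, it suffices to treat sequences with $\varepsilon\to\varepsilon_\infty\in[0,\infty]$.

If $\varepsilon_\infty\in(0,\infty)$, apply Theorem 2.3. We have $\mathbb E|\langle Y,Y'\rangle|^3=O(d^{-3/2})$. Solving (2.1) with $t=\theta\operatorname{tr}\Sigma_\tau$ gives $\operatorname{tr}\Sigma_\tau=V_{m/d}(\varepsilon)\to V_\gamma(\varepsilon_\infty)$. Both limits now follow from (2.2).

If $\varepsilon_\infty=\infty$, then $V=0$ eventually, by Lemma D.1.

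If $\varepsilon_\infty=0$, suppose that $V\ge v_0>0$ along a subsequence. By (D.2), $\varepsilon>0$ and $\theta=O(\log d)$, so $\theta^2/d\to0$. Then (D.3) gives $e^{\theta v_0}-1\le2m\theta^2/d=O(\theta^2)$. This is impossible as $\theta\to\infty$. Hence $V\to0$. ∎

## Appendix E. Proof of Theorem 2.5

Let $\alpha\in\mathcal P$ be rotation invariant. By uniqueness, $b_\alpha$ depends only on $r=\|y\|^2$. With $A=\int b_\alpha^{-1}d\alpha$, Eq. (D.1) gives
$$b_\alpha=A\sum_{l\ge0}c_lt_lr^l,\qquad t_0=1,\quad0\le t_l\le1.\tag{E.1}$$
Thus $A\le b_\alpha\le Ae^u$. Integrating the reciprocal gives $e^{-u/2}\le A\le1$, so
$$e^{-u}\le b_\alpha\le e^u.\tag{E.2}$$

Write $1/b_\mu=w(r)$. If $\beta\in\mathcal P$ has energy law $\hat\rho$, then
$$\|\beta-\mu\|_\mu^2\ge\sum_{l\ge0}c_l\Big(\int r^lw\,d(\hat\rho-\rho)\Big)^2.\tag{E.3}$$
Indeed, (D.1) gives equality for rotation-invariant $\beta$. Averaging $\beta$ over rotations does not increase the left side, by convexity.

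Let $\beta_k$ be the rotation-invariant law with energy law $Q_k$.

**Lemma E.1.** If $u\le1/8$, then $\|\beta_k-\mu\|_\mu^2\le C_ku^{k+1}$, where $C_k$ depends only on $k$.

*Proof.* For complex $r$ with $|r|\le1/(4u)$, Eq. (E.1) gives $|b_\mu/A-1|\le e^{1/4}-1$. Hence $w$ is analytic on this disc, with $|w|\le2$. By Cauchy's estimates, its Taylor polynomial of degree $j$ approximates it on $[0,1]$ within $4(4u)^{j+1}$.

Since $Q_k$ is exact up to degree $k$, the integral $\int r^lw\,d(Q_k-\rho)$ has absolute value at most $8(4u)^{k+1-l}$ for $l\le k$. For $l>k$, it has absolute value at most $4$. Insert these bounds in the equality case of (E.3). ∎

The next lemma is the classical Markov–Krein extremal property [9].

**Lemma E.2.** Let $\hat\rho\ne Q_k$ be a probability measure on $[0,1]$ with the same moments as $\rho$ up to order $k$. Then $\int e^{\theta r}d\hat\rho>\int e^{\theta r}dQ_k$ for every $\theta>0$.

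*Proof.* Let $H$ be the polynomial of degree at most $k$ that matches $e^{\theta r}$ and its derivative at the free nodes, and also matches its value at $0$ when $k$ is even. By the Hermite remainder formula, $e^{\theta r}\ge H(r)$ on $[0,1]$, with equality only at the nodes. Moreover, $\int H\,d\hat\rho=\int H\,dQ_k=\int e^{\theta r}dQ_k$.

Equality of the two integrals in the lemma would force $\hat\rho$ to be supported on the nodes. There are at most $k+1$ nodes, so the moments would then give $\hat\rho=Q_k$. ∎

*Proof of Theorem 2.5.* Apply (B.5) with $\lambda=\mu$ to an optimal $\beta$ and to $\beta_k$. In both cases $D=O(m^{-1/2})$, by (B.6) and Lemma E.1. Also
$$\eta_\mu^2\le\|K(\mu-\delta_0)\|^2\le e^u-1\to0,\qquad m\|\beta_k-\mu\|_\mu^2\to0.$$
Therefore $\mathcal L(\mu,\beta)\le\mathcal L(\mu,\beta_k)$ implies
$$m\|\beta-\mu\|_\mu^2+\int e^{\theta r}d\hat\rho\le\int e^{\theta r}dQ_k+o(1).\tag{E.4}$$
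This step uses only $d,m\to\infty$, $m/d^{k+1}\to0$, and $\theta$ in a compact subset of $(0,\infty)$.

By (B.6) and (E.3), $\big(\int r^lw\,d(\hat\rho-\rho)\big)^2=O(d^l/m)\to0$ for $l\le k$. By (E.2), $w\to1$ uniformly. Every weak limit point of $\hat\rho$ thus has the same moments as $\rho$ up to order $k$. By (E.4) and Lemma E.2, it equals $Q_k$. ∎

## Appendix F. Proof of Theorem 2.6

In this appendix, constants depend only on $k$ and $\rho$.

Suppose that the first claim fails. Then there is a sequence with $d\to\infty$, $m\le d^k$ and $\varepsilon\le\bar\varepsilon$ along which the energy laws $\hat\rho$ of optimal laws $\beta$ converge to $\rho$. In particular, $V\to\bar r>0$. By (D.2), we have $m\to\infty$, $\varepsilon>0$ eventually, and $\theta=O(\log d)$. Hence
$$\theta u\to0,\qquad mu^{k+1}\to0.$$

If $\theta$ has a finite limit point $\theta_0$, then $\theta_0>0$ because $\varepsilon\le\bar\varepsilon$. Eq. (E.4) gives $\int e^{\theta_0r}d\rho\le\int e^{\theta_0r}dQ_k$, contrary to Lemma E.2. We may therefore assume $\theta\to\infty$.

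Let $r_*$ be the largest node of $Q_k$. Define
$$\Lambda(\beta)=\Psi(\mu,\mu)+\mathbb E\Psi(\beta^{\rm e},\beta^{\rm e})-2\,\mathbb E\Psi(\mu^{\rm e},\beta^{\rm e}).$$
This differs from $\theta\mathcal L(\mu,\beta)$ by a term that does not depend on $\beta$.

**Step 1: the cost of the quadrature.** Put $b=b_{\beta_k}$. Lemma B.1 with $v=\hat v=b$, together with (E.2), gives
$$\mathbb E\Psi(\beta_k^{\rm e},\beta_k^{\rm e})\le\Psi(\beta_k,\beta_k)+e^{2u+\theta r_*}/m.$$
Here we used that the off-diagonal values of $p$ have mean one.

Next apply Lemma B.1 to $(\mu^{\rm e},\beta_k^{\rm e})$ with $v=b_\mu$ and $\hat v=b$. Then
$$2\,\mathbb EU=\Psi(\mu,\mu)+\Psi(\beta_k,\beta_k)-\|b-b_\mu\|^2.$$
By Lemma E.1 and the first inequality of Lemma B.2(i), $\|b-b_\mu\|^2=o(1/m)$.

Outside an event of probability at most $2m^2e^{-\sqrt d/2}$, all inner products between the two batches have absolute value at most $d^{-1/4}$. Then $p=1+o(1)$ uniformly on the batches, and the lower bound of Lemma B.1 applies with $p_0=1/2$. On the exceptional event, $U-\Psi\le Ce^\theta=d^{O(1)}$. That event therefore contributes $o(1/m)$.

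It remains to bound the marginal defects. Given $y$, the variable $\phi(y)$ has mean $b(y)/b_\mu(y)-1$. Its variance is at most $e^{8u}/m$, by (D.1) and (E.2). A radial function $g\in\mathcal H$ equals its spherical averages, so (D.1) gives $\sup|g|\le e^{u/2}\|g\|$. Taking $g=b-b_\mu$, we obtain $\mathbb E\int\phi^2d\mu^{\rm e}\le C/m$. The same bound holds for $\chi$. Altogether,
$$\Lambda(\beta_k)\le Ce^{\theta r_*}/m.\tag{F.1}$$

**Step 2: a bound for the optimal law.** Apply Lemma B.1 to $(\mu^{\rm e},\beta^{\rm e})$ with $v=b_\mu$ and $\hat v=b_{\beta^{\rm e}}$, and average over $\mu^{\rm e}$ first. With $X=\|b_{\beta^{\rm e}}-b_\mu\|$, this gives $\Lambda(\beta)\ge\mathbb EX^2$. We also have $\Lambda(\delta_0)=\Psi(\mu,\mu)\le2u$. By optimality and (F.1),
$$\mathbb EX^2\le\min\{2u,\ Ce^{\theta r_*}/m\}.\tag{F.2}$$
In particular, $\sqrt\theta\,X\to0$ in probability.

Put $a_i=1/b_{\beta^{\rm e}}(Z_i)$ and $\bar a=\frac1m\sum_ia_i$. Then $X=\|K\zeta\|$ for $\zeta=\frac1m\sum_ia_i\delta_{Z_i}-\mu/b_\mu$. The terms $j=0,1$ of (B.1) give
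$$\bar a\to1\text{ in probability},\qquad\Big\|\frac1m\sum_ia_iZ_i\Big\|\le\frac X{\sqrt\theta}.$$
Using $e^t\ge1+t$, we get $b_{\beta^{\rm e}}\ge\bar a-\sqrt\theta\,X$ on the unit ball. Thus $\max_ia_i\le1+o_{\mathbb P}(1)$. Since $\bar a\to1$, the proportion of indices with $a_i<1/2$ tends to zero in probability.

**Step 3: the cost of the tail.** Choose $r>r_*$ with $q:=\rho((r,1])>0$. Since $\hat\rho\to\rho$ and $m\to\infty$, with probability tending to one at least $qm/2$ indices satisfy both $a_i\ge1/2$ and $\|Z_i\|^2>r$. On this event, for every $l$,
$$\Big\|\frac1m\sum_ia_iZ_i^{\otimes2l}\Big\|^2=\frac1{m^2}\sum_{i,i'}a_ia_{i'}\langle Z_i,Z_{i'}\rangle^{2l}\ge\frac{q\,r^{2l}}{8m}.$$
Keep only the degrees $j=2l$ with $l>k$ in (B.1). By (D.1) and (E.2), the measure $\mu/b_\mu$ has squared norm at most $Cu^{k+1}=o(1/m)$ in these degrees. The triangle inequality gives
$$X\ge\Big(\frac q{8m}\sum_{l>k}\frac{(\theta r)^{2l}}{(2l)!}\Big)^{1/2}-o(m^{-1/2}).$$
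As $\theta\to\infty$, the sum is $(\frac12+o(1))e^{\theta r}$. Hence $\mathbb EX^2\ge qe^{\theta r}/(32m)$ eventually. This contradicts (F.2), because $r>r_*$. The first claim is proved.

**Step 4: the random field.** Let $\hat f$ minimize $\mathcal R$. The map $y\mapsto\|y\|$ is 1-Lipschitz, and $W_2^2$ is convex in each argument. Proposition 2.2(b) therefore gives, for almost every $x$,
$$c\le W_2^2(\mu,\hat\mu_{x,\delta})\le\int W_2^2(\mu,\hat\mu_{x'})\,\nu_{x,\delta}(dx').\tag{F.3}$$
If $x,x'$ lie in the cube and $\|x-x'\|<\delta$, convexity of the cube gives
$$\nu(B(x',\delta))\le\nu(B(x,2\delta))\le2^n\nu(B(x,\delta)).$$
Hence $\int\nu_{x,\delta}\,\nu(dx)\le2^n\nu$. Integrating (F.3) over $x$ yields $c\le2^n\overline{\mathcal W}_2$. ∎
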